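# Competitive Exclusion in Bivirus SIS Spread over a Shared Hypergraph: Exchange and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two competing susceptible-infected-susceptible (SIS) viruses that share a connected graph, and whose rates differ only by scalar factors, have no coexistence equilibrium unless they are exactly tied. We ask which hypergraphs still enforce competitive exclusion when higher-order interactions (HOI) are present. We answer this for undirected, unweighted hypergraphs of any order whose hyperedges are cliques of a connected pairwise graph, with proportional healing rates for the two viruses. Every coexistence equilibrium is unstable, for all rates and population sizes, if and only if the hypergraph has a local exchange property. With three-body interactions, this property says exactly that the hypergraph is a matroid. When it holds, at least one virus dies out for almost all parameters and initial states. When it fails, the viruses coexist stably for an open set of rates and population sizes.

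## I. Introduction

A basic question about competing contagions is whether they can share a population indefinitely. For the networked bivirus SIS model with pairwise interactions, the answer depends on whether the viruses use the same routes. On different graphs they can coexist [1], [2]. On the same graph, with rates that differ only by scalar factors, a coexistence equilibrium requires equal ratios of infection rate to healing rate [3], [4, Theorem 5]. This is the *winner-takes-all* principle, and it holds on every connected graph.

Contagion within groups is modeled by simplicial complexes and hypergraphs, where even a single virus can be bistable [5], [6]. A planar model of two competing simplicial contagions was studied in [7], and the networked model was introduced by Cui et al. [8]. Gracy, Anderson, Ye and Uribe [9] analyzed its generic convergence and its coexistence equilibria. They also found a tristable regime, in which the disease-free equilibrium and an endemic equilibrium of each virus are all stable. A discrete-time counterpart appears in [10].

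These works give conditions on the rates. To our knowledge, it has not been asked which *hypergraphs* rule out stable coexistence at all rates. The argument for graphs compares two Perron eigenvalues, and it does not extend: with HOI, coexistence equilibria occur without any tie, so their stability has to be decided. A remark following [9, Proposition 4] suggests that they are all unstable in the tristable regime. We show that this depends on the hypergraph.

We consider two viruses with proportional healing rates and arbitrary positive infection rates at each order. They share an undirected, unweighted hypergraph whose hyperedges are cliques of a connected graph. The deciding condition is an *exchange property*: an outsider adjacent to one member of a group can replace some other member of that group. The contributions are as follows.

i) Under the exchange property, every coexistence equilibrium is linearly unstable, for all rates and population sizes. This follows from a criterion that also applies to weighted hypergraphs; see Theorem 1 and Proposition 1.

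ii) Under the same property, at least one virus dies out from almost every initial state. This holds for almost all parameters, and for all parameters at which both viruses are below the pairwise epidemic threshold; see Theorem 2.

iii) Without the exchange property, some open set of rates and population sizes gives a locally exponentially stable coexistence equilibrium; see Theorem 3. For three-body interactions, exclusion therefore holds exactly on matroids; see Theorem 4.

We also give counterexamples to [9, Proposition 4] and to the remark following it.

**Notation.** Let $[n]=\{1,\dots,n\}$. For vectors, $a\ge b$ is meant entrywise, $a>b$ means $a\ge b$ and $a\ne b$, and $a\gg b$ means strict inequality in every entry. The spectral radius and spectral abscissa of $M$ are $\rho(M)$ and $s(M)$. A matrix is Metzler if it has no negative off-diagonal entry. For $F\subseteq[n]$, we write $z_F=\prod_{i\in F}z_i$, $F+a=F\cup\{a\}$ and $F-a=F\setminus\{a\}$. "Almost all" refers to Lebesgue measure.

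## II. Problem Formulation

### A. Model

A hypergraph $\mathcal H$ is a family of subsets of $[n]$, each with at least two nodes. Its two-node members are *edges* and its larger members are *groups*. A member with $m+1$ nodes has *order* $m$, and $r$ is the largest order.

Node $i$ is a population of size $\nu_i$, of which a fraction $x_i^k$ carries virus $k\in\{1,2\}$. Virus $k$ has healing rate $\gamma^k\delta_i$ in node $i$ and infection rate $\beta_m^k$ at order $m$. The dynamics are

$$
\dot x_i^k=-\gamma^k\delta_ix_i^k+(1-x_i^1-x_i^2)\sum_{m=1}^r\beta_m^k\sum_{\substack{F\in\mathcal H,\ i\in F\\ |F|=m+1}}\ \prod_{j\in F-i}\nu_jx_j^k. \tag{1}
$$

Let $A$ be the adjacency matrix of the edges. For $r=2$, (1) is the model of [9] with $a_{ij}^k=A_{ij}\nu_j$, with $\delta_i^k=\gamma^k\delta_i$, and with $b^k_{ij\ell}=\nu_j\nu_\ell/2$ on groups $\{i,j,\ell\}$ and zero elsewhere.

Define

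$$
f_m(z)=\sum_{F\in\mathcal H,\ |F|=m+1}z_F, \tag{2}
$$

so that $\nabla f_1(z)=Az$. Put $D=\operatorname{diag}(\delta_i)$, $N=\operatorname{diag}(\nu_i)$ and $S=\operatorname{diag}(1-x_i^1-x_i^2)$. In vector form, (1) becomes

$$
\dot x^k=-\gamma^kDx^k+Sp^k,\qquad p^k=\sum_{m=1}^r\beta_m^k\,(\nabla f_m)(Nx^k). \tag{3}
$$

The state space is $\mathcal D=\{(x^1,x^2): x^1,x^2\ge\mathbf 0,\ x^1+x^2\le\mathbf 1\}$, with interior $\mathcal D^\circ$. A *coexistence equilibrium* is an equilibrium in $\mathcal D$ with $x^1\neq\mathbf 0$ and $x^2\ne\mathbf 0$. We denote the set of these by $\mathcal C$.

Let $J$ be the Jacobian of (3) and let $\Pi=\operatorname{diag}(I,-I)$. With $P^k=\operatorname{diag}(p^k)$ and $H^k=\sum_m\beta_m^k(\nabla^2f_m)(Nx^k)$, we have

$$
\tilde J:=\Pi J\Pi=\begin{bmatrix}-\gamma^1D+SH^1N-P^1&P^1\\ P^2&-\gamma^2D+SH^2N-P^2\end{bmatrix}. \tag{4}
$$

**Assumption 1.** The *parameters* $\nu_i,\delta_i,\gamma^k,\beta_m^k$ are positive.

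**Assumption 2.** The edges form a connected graph on $[n]$, there is at least one group, and any two nodes of a group form an edge.

Every connected simplicial complex of dimension at least two satisfies Assumption 2. Some results hold for (3) with more general polynomials than (2), which allow weights and interactions within a node. For those results, the following weaker assumption suffices.

**Assumption 3.** Each $f_m$ is zero or a homogeneous polynomial of degree $m+1$ with nonnegative coefficients. The matrix $A=\nabla^2f_1$ is nonzero and irreducible, $r\ge2$, and $f_r\ne0$.

**Definition 1.** $\mathcal H$ has the *exchange property* if, for every group $F$ and every edge $\{c,d\}$ with $c\in F$ and $d\notin F$, there is $a\in F-c$ such that $F-a+d\in\mathcal H$.

We call $\mathcal H$ a *matroid* if $\mathcal H$, the singletons and the empty set together form the independent sets of a matroid [11]. This means that the family is closed under taking subsets, and that whenever $L,L'$ belong to it and $|L'|=|L|+1$, so does $L+v$ for some $v\in L'\setminus L$.

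### B. Problem Statements

We address three questions about system (3).

i) Which hypergraphs make every coexistence equilibrium unstable, whatever the parameters?

ii) On such hypergraphs, does a typical trajectory lose a virus?

iii) Is stable coexistence possible on all the remaining hypergraphs?

### C. Preliminary Lemmas

**Lemma 1** (see [12]). *Let $M$ be Metzler.*

*i) If $M$ is irreducible, then $s(M)$ is a simple eigenvalue with left and right eigenvectors $\gg\mathbf 0$, and no other eigenvalue has an eigenvector $>\mathbf 0$. In this case, $Mw>\mathbf 0$ for some $w\gg\mathbf 0$ implies $s(M)>0$.*

*ii) If $Mw\ll\mathbf 0$ for some $w\gg\mathbf 0$, then $s(M)<0$.*

Let $\varphi_t$ be the flow of (3). For states $u,u'$, write $u\le_Ku'$, $u<_Ku'$ or $u\ll_Ku'$ when $\Pi(u'-u)$ is $\ge\mathbf 0$, $>\mathbf 0$ or $\gg\mathbf 0$, respectively. The next facts are standard for bivirus models [2], [8].

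**Lemma 2.** *Let Assumptions 1 and 3 hold.*

*i) $\mathcal D$ is positively invariant. For $t>0$ we have $x^1(t)+x^2(t)\ll\mathbf 1$, and each $x^k(t)$ is either identically zero or $\gg\mathbf 0$. In particular, $\mathcal C\subset\mathcal D^\circ$.*

*ii) $\tilde J$ is Metzler on $\mathcal D$ and irreducible on $\mathcal D^\circ$.*

*iii) For $t>0$, $\varphi_t$ preserves $\le_K$ and $\ll_K$ on $\mathcal D$. If $u<_Ku'$ and one of these states lies in $\mathcal D^\circ$, then $\varphi_t(u)\ll_K\varphi_t(u')$.*

*Proof:* On $\mathcal D$ we have $\dot x^k\ge-\gamma^kDx^k+\beta_1^kSANx^k$. Also, $\dot x_i^1+\dot x_i^2<0$ wherever $x_i^1+x_i^2=1$, and $\dot x^k=\mathbf 0$ wherever $x^k=\mathbf 0$. Since $A$ is irreducible, i) follows.

Statement ii) follows from (4), because $H^k\ge\beta_1^kA$ and $p^k\ge\beta_1^kANx^k$.

For iii), the vector $w=\Pi(\varphi_t(u')-\varphi_t(u))$ solves $\dot w=M(t)w$, where $M(t)$ is the average of $\tilde J$ over the segment joining the two states. This matrix is Metzler, and it is irreducible if one endpoint is interior. □

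The exchange property is local, but connectivity gives it global consequences.

**Lemma 3.** *Let $\mathcal H$ satisfy Assumption 2 and have the exchange property.*

*i) For every group $F$ and every edge $\{v,w\}$, there is a group $F'$ with $|F'|=|F|$ and $\{v,w\}\subset F'\subseteq F\cup\{v,w\}$.*

*ii) For every edge $\{a,b\}$, each other node is adjacent to $a$ or to $b$.*

*Proof:* Statement i) is immediate if the edge meets $F$. Suppose that it does not, and that $v$ has a neighbor in $F$. One exchange gives a group $F-a+v$. A second, using the edge $\{v,w\}$, brings in $w$ and keeps $v$. The result is the required $F'$.

Since $|F'|\ge3$, this group contains a node of $F$, so $w$ also has a neighbor in $F$. The set of nodes with a neighbor in $F$ therefore contains $F$ and is closed under adjacency. By connectivity it is $[n]$, which proves i).

For ii), use i) to place $\{a,b\}$ in a group $F$. The claim is clear for nodes of $F$. Any $v\notin F$ has a neighbor in $F$, so some $F-a'+v$ is a group, and this group contains $a$ or $b$. □

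## III. Instability of Coexistence Equilibria

This section gives an analytic condition for instability and then derives it from the exchange property. The condition is

$$
(z^\top A\phi)\,\nabla^2f_m(z)\phi\ \ge\ \big(\phi^\top\nabla f_m(z)\big)A\phi\qquad\text{for all } z,\phi\gg\mathbf 0,\ m\in[r]. \tag{R}
$$

For $m=1$ it is an identity. In general, it says that $\phi^\top\nabla f_m(z)/\phi^\top\nabla f_1(z)$ is nondecreasing in every $z_j$. In words, however the nodes are weighted, additional infections never lower the ratio of group exposure to pairwise exposure.

**Theorem 1.** *Let Assumptions 1 and 3 and condition (R) hold. Then $s(J)>0$ at every coexistence equilibrium of system (3).*

*Proof:* Fix a coexistence equilibrium, and put $z^k=Nx^k\gg\mathbf 0$ and $\Sigma=S^{-1}DN^{-1}$. The equilibrium equations read

$$
p^k=\gamma^k\Sigma z^k,\qquad k=1,2. \tag{5}
$$

Apply Lemma 1 to $\Sigma^{-1}A$ to obtain $\phi\gg\mathbf 0$ and $c>0$ with $\Sigma\phi=cA\phi$. This is the equilibrium profile that a purely pairwise virus would have among the same susceptibles. We use it as a test vector for both viruses.

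Multiply (R) at $z=z^k$ by $\beta_m^k$ and sum over $m$. By (5),

$$
\big((z^k)^\top A\phi\big)H^k\phi\ \ge\ (\phi^\top p^k)A\phi=\gamma^kc\,\big((z^k)^\top A\phi\big)A\phi .
$$

Hence $(H^k-\gamma^k\Sigma)\phi\ge\mathbf 0$. This vector is nonzero, because Euler's identity $\nabla^2f_m(z)z=m\nabla f_m(z)$ and (5) give

$$
(z^k)^\top(H^k-\gamma^k\Sigma)\phi=\sum_m(m-1)\beta_m^k\,\phi^\top\nabla f_m(z^k)>0 .
$$

Now let $w=(N^{-1}\phi,N^{-1}\phi)\gg\mathbf 0$. The terms containing $P^k$ in (4) cancel, and

$$
\tilde Jw=\begin{bmatrix}S(H^1-\gamma^1\Sigma)\phi\\ S(H^2-\gamma^2\Sigma)\phi\end{bmatrix}>\mathbf 0 .
$$

Lemmas 1 and 2 give $s(J)=s(\tilde J)>0$. □

**Proposition 1.** *If $\mathcal H$ satisfies Assumption 2 and has the exchange property, then the polynomials (2) satisfy (R).*

*Proof:* Fix $m\ge2$ and $j\in[n]$. Let $\chi(\cdot)$ equal $1$ if the listed nodes are distinct and form a member of $\mathcal H$, and $0$ otherwise. For an $m$-element set $L$ and nodes $a,b$, define

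$$
\lambda_L(a,b)=\chi(L,a)A_{jb},\qquad \mu_L(a,b)=\sum_{i\in L}\chi(L-i,j,a)A_{ib}.
$$

The $j$th entry of the right side of (R) is $\sum_Lz_L\sum_{a,b}\lambda_L(a,b)\phi_a\phi_b$. The $j$th entry of the left side is

$$
\Big(\sum_{i,b}A_{ib}z_i\phi_b\Big)\Big(\sum_{|L'|=m-1}\sum_a\chi(L',j,a)z_{L'}\phi_a\Big).
$$

Dropping the nonnegative terms with $i\in L'$ leaves $\sum_Lz_L\sum_{a,b}\mu_L(a,b)\phi_a\phi_b$. It therefore suffices to prove that

$$
\mu_L(a,b)+\mu_L(b,a)\ \ge\ \lambda_L(a,b)+\lambda_L(b,a) \tag{6}
$$

for all $L,a,b$.

If $j\in L$, the term $i=j$ of $\mu_L$ equals $\lambda_L$, and (6) holds. So let $j\notin L$. By symmetry we may assume $\lambda_L(a,b)=1$. Then $F=L+a$ is a group, $\{j,b\}$ is an edge, and $A_{ia}=1$ for all $i\in L$.

*Case 1: $\lambda_L(b,a)=1$.* This includes the case $a=b$. Here $\{a,j\}$ is an edge, so exchange gives $i\in L$ with $\chi(L-i,j,a)=1$. Since $L+b$ is a group, $A_{ib}=1$. Thus $\mu_L(a,b)\ge1$, and by symmetry $\mu_L(b,a)\ge1$.

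*Case 2: $\lambda_L(b,a)=0$.* Then $a\ne b$, and it is enough to find $i\in L$ that satisfies one of the following:

- (A) $\chi(L-i,j,b)=1$;
- (B) $\chi(L-i,j,a)=1$ and $A_{ib}=1$.

Apply Lemma 3 i) to $F$ and $\{j,b\}$ to obtain a group $F'$. If $F'\setminus\{j,b\}\subseteq L$, this set has the form $L-i$, and (A) holds. Otherwise $a\in F'\setminus\{j,b\}$. Then $j\notin F$, and $a$ is adjacent to both $j$ and $b$. If $b\in L$, then $F'=F-i+j$ for some $i\in L-b$, and (B) holds.

It remains to treat $b\notin F$. Exchange for $F$ and $\{a,j\}$ gives a group $F_1=F-i+j$ with $i\in L$. If $A_{ib}=1$, then (B) holds, so suppose $A_{ib}=0$. Because groups are cliques, exchange for $F$ and $\{a,b\}$ must remove $i$. Hence $b$ is adjacent to every node of $F-i$.

Next, exchange for $F_1$ and $\{j,b\}$ gives a group $F_2=F_1-\ell+b$ with $\ell\in F-i$. If $\ell=a$, then (A) holds. Otherwise $a\in F_2$ and $i\notin F_2$. Exchange for $F_2$ and $\{a,i\}$ must remove $b$, so $F-\ell+j$ is a group. Then (B) holds with $\ell$ in place of $i$. □

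**Remark 1.** Condition (R) also covers proportionate mixing, $f_m(z)=(h^\top z)^{m+1}$ with $h\gg\mathbf 0$, which includes interactions within nodes and the well-mixed case $n=1$. There the left side of (R) is $m$ times the right side.

**Remark 2.** For $m=2$, (R) is an inequality of reverse Khovanskii–Teissier type [13] for the quadratic form $\phi^\top\nabla f_2(z)+z_0\,\phi^\top Az$ in the variables $(z_0,z)$. Such inequalities are known for Lorentzian polynomials, which include the basis polynomials of matroids [14], [15]. That connection suggested condition (R). The proof above does not use it, and applies to all orders and to some hypergraphs that are not matroids.

## IV. Monotone Dynamics and Extinction of a Virus

Instability of the coexistence equilibria does not by itself prevent both viruses from persisting. The next result addresses question ii).

**Theorem 2.** *Let Assumptions 1 and 3 and condition (R) hold. If $\mathcal C$ is compact (for instance, finite or empty), then $x^1(t)\to\mathbf 0$ or $x^2(t)\to\mathbf 0$ for almost every initial state in $\mathcal D$. Moreover, $\mathcal C$ is compact*

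*a) whenever $\beta_1^k\rho(D^{-1}AN)<\gamma^k$ for $k=1,2$; and*

*b) for almost all values of the parameters.*

*Proof:* The proof is given in the Appendix. □

Case a) contains the tristable regime of [9, Proposition 1]. The conclusion allows both viruses to die out, as they do near the origin in that regime.

## V. Stable Coexistence and the Classification

We now show that a single failed exchange permits stable coexistence. Set $\gamma^k=\delta_i=1$, write $(x,y)=(x^1,x^2)$, and temporarily allow the $\nu_i$ and $\beta_m^k$ to vanish. Define $\Phi:\mathcal D\to\mathcal D$ node by node by

$$
\Phi_i(x,y)=\frac{(p_i^1,\ p_i^2)}{1+p_i^1+p_i^2}. \tag{7}
$$

Call a fixed point *attracting* if the derivative $\Phi'$ satisfies $\rho(\Phi')<1$ there.

Near an attracting fixed point, $\Phi$ is a contraction in a suitable norm. Such a point therefore persists, and remains attracting, under $C^1$-small changes of the map. The new fixed point is the limit of the iterates of the old one, so it lies in $\mathcal D$ if the new map preserves $\mathcal D$.

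**Lemma 4.** *An attracting fixed point of $\Phi$ in $\mathcal D$ is an equilibrium of (3) with $s(J)<0$.*

*Proof:* We use a regular splitting [12]. The vector field of (3) equals $M(\Phi(u)-u)$, where

$$
M=\begin{bmatrix}I+P^1&P^1\\ P^2&I+P^2\end{bmatrix}.
$$

A fixed point is thus an equilibrium, with $J=M(\Phi'-I)$. Let $\tilde M=\Pi M\Pi$. Inverting its $2\times2$ node blocks shows that $\tilde M^{-1}\ge0$.

By (4), $\tilde J=G-\tilde M$, where $G=\operatorname{diag}(SH^1N,SH^2N)\ge0$. Hence $\tilde M^{-1}G=\Pi\Phi'\Pi$ has spectral radius less than one, and

$$
-\tilde J^{-1}=\sum_{q\ge0}(\tilde M^{-1}G)^q\tilde M^{-1}\ge0 .
$$

The vector $w=-\tilde J^{-1}\mathbf 1$ satisfies $w\gg\mathbf 0$ and $\tilde Jw\ll\mathbf 0$, so Lemma 1 ii) applies. □

**Theorem 3.** *Let $\mathcal H$ satisfy Assumption 2 but not the exchange property. Then, for a nonempty open set of positive parameters, system (1) has a locally exponentially stable coexistence equilibrium. This set contains points at which all healing rates equal one.*

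*Proof:* Let the exchange fail for a group $F$ of order $m$ and an edge $\{c,d\}$, with $c\in F$ and $d\notin F$. Put $T=F-c$ and $V=F+d$. The only members of order $m$ inside $V$ are $T+c$ and possibly $T+d$. Let $\theta=1$ if $T+d\in\mathcal H$, and $\theta=0$ otherwise.

We arrange for virus 1 to saturate $T$ by group transmission, while virus 2 lives on the edge $\{c,d\}$. For $\varepsilon>0$, choose

$$
\nu_i=\varepsilon\ \ (i\in T),\qquad \nu_c=\nu_d=1,\qquad \beta_m^1=\varepsilon^{-m},\qquad \beta_1^2=4 .
$$

Set all other population sizes and infection rates to zero. Then $\Phi$ depends only on the coordinates in $V$, and

$$
p_c^1=x_T,\qquad p_d^1=\theta x_T,\qquad \varepsilon p_i^1=(x_c+\theta x_d)\,x_{T-i}\quad(i\in T).
$$

Each $p_i^2$ is a polynomial in $(y,\varepsilon)$. At $\varepsilon=0$ we have $p_c^2=4y_d$ and $p_d^2=4y_c$.

For $i\in T$, multiply the numerator and denominator of (7) by $\varepsilon$. This shows that the components of $\Phi$ in $V$ extend smoothly to $\varepsilon=0$ near any state with $x_i>0$ for all $i\in F$. The limit map is

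$$
\Phi_i=(1,0)\ \ (i\in T),\qquad \Phi_c=\frac{(x_T,\ 4y_d)}{1+x_T+4y_d},\qquad \Phi_d=\frac{(\theta x_T,\ 4y_c)}{1+\theta x_T+4y_c}.
$$

It has a fixed point with $(x_i,y_i)=(1,0)$ on $T$ and

$$
(x_c,y_c,x_d,y_d)=\begin{cases}(\tfrac14,\tfrac12,\tfrac14,\tfrac12)&\text{if }\theta=1,\\[2pt] (\tfrac5{24},\tfrac7{12},0,\tfrac7{10})&\text{if }\theta=0.\end{cases}
$$

List the coordinates in $T$ first, then $(y_c,y_d)$, then $(x_c,x_d)$. The derivative at this fixed point is block triangular, and its only nonzero diagonal block is

$$
\begin{bmatrix}0&y_c(1-y_c)/y_d\\ y_d(1-y_d)/y_c&0\end{bmatrix}.
$$

This block has spectral radius $\sqrt{(1-y_c)(1-y_d)}<1$. The fixed point is therefore attracting, and it persists with $x_c,y_c>0$ for some small $\varepsilon>0$, which we now fix.

The coordinates outside $V$ are determined by (7), and they contribute only zero eigenvalues to $\Phi'$. We thus have an attracting fixed point of the full map in $\mathcal D$.

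Finally, replace every vanishing parameter by a sufficiently small positive number. The attracting fixed point persists in $\mathcal D$, still with $x_c,y_c>0$. By Lemma 4 it is a coexistence equilibrium with $s(J)<0$, and by Lemma 2 it is interior. The implicit function theorem extends it to all nearby parameters. □

**Remark 3.** The criterion of mutual invasion in [9, Proposition 3] cannot detect these equilibria. At an equilibrium $(x^1,\mathbf 0)$ with $x^1\gg\mathbf 0$, equation (3) gives $\beta_1^1\rho(D^{-1}SAN)\le\gamma^1$. Virus 2 can therefore invade only if $\beta_1^2/\gamma^2>\beta_1^1/\gamma^1$. Invasion by virus 1 requires the opposite inequality.

We can now answer the questions of Section II-B.

**Theorem 4.** *For a hypergraph $\mathcal H$ satisfying Assumption 2, the following are equivalent.*

*i) $\mathcal H$ has the exchange property.*

*ii) For all positive parameters, every coexistence equilibrium of (1) has $s(J)>0$.*

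*iii) For almost all positive parameters, at least one virus dies out from almost every initial state.*

*These statements hold whenever $\mathcal H$ is a matroid. If $r=2$, they hold if and only if $\mathcal H$ is a matroid.*

*Proof:* By Proposition 1 and Theorems 1 and 2, i) implies ii) and iii). If i) fails, Theorem 3 gives an open set of parameters with an exponentially stable coexistence equilibrium. Its basin of attraction is open, so ii) and iii) both fail.

Suppose $\mathcal H$ is a matroid, and take $F,c,d$ as in Definition 1. Augment $\{c,d\}$ with nodes of $F$ until it has $|F|$ elements. The result is a group $F-a+d$ with $a\ne c$, so i) holds.

Conversely, let $r=2$ and assume i). Closure under subsets follows from Assumption 2. The augmentation axiom is trivial for $|L|=0$. It follows from Lemma 3 ii) for $|L|=1$, and from Lemma 3 i) for $|L|=2$. □

**Remark 4.** By Lemma 3 ii), the exchange property forces the pairwise graph to be complete multipartite. On any other connected graph, turning even one triangle into a group makes stable coexistence possible for suitable parameters.

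## VI. Examples

*Example 1 (adding groups can create and then destroy coexistence).* Take the complete graph on four nodes, and let $q$ of its triangles be groups. For $q=0$, the winner-takes-all principle for graphs applies. For $q=1,2$, the exchange property fails, and stable coexistence is possible. For $q=3,4$, the property holds, and every coexistence equilibrium is unstable.

*Example 2 (exclusion without a matroid).* On five nodes, take all pairs, all triples, and the three four-element sets containing $\{4,5\}$. Each four-element group can admit its outsider in two ways, so the exchange property holds. The hypergraph is not a matroid, because $\{1,2,3\}$ cannot be augmented. The restriction $r=2$ in the last sentence of Theorem 4 is thus needed.

In the next two examples, $\nu_i=\delta_i=\gamma^k=1$, $\beta_2^k=5$ and $\beta_1^k=\beta$. When $\beta\rho(A)<1$, both satisfy the tristability conditions a) and b) of [9, Propositions 1 and 4].

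*Example 3 (stable coexistence in the tristable regime).* Take the groups $\{1,2,3\}$ and $\{4,5,6\}$, their edges, and the edge $\{3,4\}$. Let $\xi=(1+1/\sqrt5)/2$, so that $5\xi(1-\xi)=1$. At $\beta=0$, the map (7) has a fixed point with $(x_i,y_i)=(\xi,0)$ on the first group and $(0,\xi)$ on the second. There $\rho(\Phi')=2(1-\xi)<1$.

By persistence and Lemma 4, there is an exponentially stable coexistence equilibrium for all small $\beta>0$. The instability asserted after [9, Proposition 4] therefore fails in general. Theorem 4 establishes it for system (1) on matroids.

*Example 4 (tristability without a coexistence equilibrium).* Take a single three-node group with its edges, and $\beta=0.1$. Suppose $(x,y)\in\mathcal C$, and label the nodes so that $q_i=x_i/y_i$ satisfies $q_1\ge q_2\ge q_3$. Since $q_i=p_i^1/p_i^2$, each $q_i$ is an average, with positive weights, of $q_j$, $q_\ell$ and $q_jq_\ell$, where $j,\ell$ are the other two nodes.

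If $q_1>q_3$, this forces $q_2q_3>q_1>q_3>q_1q_2$, which is impossible. So the $q_i$ are equal, and their common value must be $1$. Then $t=\max_ix_i$ satisfies

$$
1\le(1-2t)(0.2+5t)\le0.729,
$$

a contradiction. Hence $\mathcal C$ is empty, and [9, Proposition 4] needs a further hypothesis. The intermediate equilibrium supplied by monotonicity in its proof may lie on the boundary of $\mathcal D$.

## VII. Conclusion

We classified the undirected, unweighted hypergraphs, with hyperedges that are cliques of a connected graph, on which two SIS viruses with proportional healing rates can never coexist at a stable equilibrium. They are those with the exchange property, and for three-body interactions they are the matroids. The construction in Theorem 3 uses unequal population sizes and one virus above the pairwise threshold. The classification for equal populations, or within the tristable regime alone, is not settled here. Neither is the case of three or more viruses.

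## Appendix

### Proof of Theorem 2

**Compactness of $\mathcal C$.** If $\mathcal C$ is not compact, some sequence in $\mathcal C$ converges to an equilibrium at which one virus, say virus 2, is absent. Divide the equilibrium equation of virus 2 by $\|x^2\|$ and pass to a subsequence. In the limit, $\gamma^2Dv=\beta_1^2SANv$ for some $v>\mathbf 0$. By Lemma 1,

$$
\beta_1^2\,\rho(D^{-1}SAN)=\gamma^2\quad\text{at some equilibrium }(x^1,\mathbf 0). \tag{8}
$$

Since $S\le I$, this is impossible in case a).

For b), fix $\nu$, $\gamma^1$ and the rates $\beta^1_m$. The nonzero equilibria of virus 1 alone are the preimages of $(\delta_i)_{i}$ under the smooth map

$$
(0,1)^n\ni x^1\mapsto\Big(\frac{(1-x_i^1)p_i^1}{\gamma^1x_i^1}\Big)_{i\in[n]} .
$$

By Sard's theorem, for almost all $(\delta_i)_i$ these preimages are isolated, and hence countable. For each $\gamma^2$, condition (8) then holds for only countably many $\beta_1^2$. The parameters satisfying (8) form a semialgebraic, hence measurable, set. By Fubini's theorem this set is null. Exchanging the roles of the viruses completes b).

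**Two facts about limit sets.** From now on, assume that $\mathcal C$ is compact. We adapt Hirsch's arguments for generic convergence [16], [17]. We give the details because strong monotonicity fails where a virus is absent.

By Lemma 2, each point of an omega-limit set $\omega(u)$ is interior, is the origin, or has the form $(x,\mathbf 0)$ or $(\mathbf 0,y)$ with $x,y\gg\mathbf 0$.

(F1) *No two points of $\omega(u)$ are related by $\ll_K$.* Otherwise $\varphi_{t_1}(u)\ll_K\varphi_{t_2}(u)$ for some $t_1<t_2$. The convergence criterion [17, Chapter 1, Theorem 2.1] states that a precompact orbit of a monotone semiflow converges if $\varphi_t(v)\ge_Kv$ for all $t$ in a nonempty open subset of $(0,\infty)$. Applied to $v=\varphi_{t_1}(u)$, it makes $\omega(u)$ a single point, a contradiction.

(F2) *If $e\in\mathcal C$ and $u\ll_Ke$, then $e\notin\omega(u)$.* Indeed, $w=\Pi(e-\varphi_t(u))\gg\mathbf 0$ satisfies $\dot w=\tilde J(e)w+O(\|w\|^2)$. Let $\ell\gg\mathbf 0$ be a left eigenvector for $s(\tilde J(e))$, which is positive by Theorem 1. Then $\ell^\top w$ increases whenever it is small, so it stays bounded away from zero.

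**Reduction to an open set.** Let $W$ be the Borel set of states in $\mathcal D^\circ$ from which neither virus tends to zero. By monotonicity, any state of $\mathcal D^\circ$ that lies between two points of $W$ in the order $\le_K$ belongs to $W$.

Suppose that $W$ has positive measure. By Fubini's theorem, some line with direction $(\mathbf 1,-\mathbf 1)$ meets $W$ twice. Hence $W$ contains a nonempty open set $U$. We derive a contradiction in three steps.

**Step 1: for $u\in U$, every point of $\omega(u)\cap\mathcal D^\circ$ is an equilibrium.** Suppose that $a\in\omega(u)\cap\mathcal D^\circ$ is not. Its full orbit lies in $\omega(u)\cap\mathcal D^\circ$. Let $\bar a\in\mathcal D$ be the least upper bound of this orbit for $\le_K$. Invariance of the orbit gives $\varphi_t(\bar a)\ge_K\bar a$ for all $t\ge0$, so $\varphi_t(\bar a)$ increases to an equilibrium $e$.

Since $a<_Ke$, Lemma 2 gives $\varphi_1(a)\ll_Ke$. Thus $\varphi_{t_0}(u)\ll_Ke$ for some $t_0$. Choose $u'\in U$ with $u\ll_Ku'$, close enough to $u$ that

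$$
\varphi_{t_0}(u')\ll_Ke. \tag{9}
$$

Choose times $t_q\to\infty$ along which $\varphi_{t_q}(u)\to a$ and $\varphi_{t_q}(u')$ converges, say to $b$. The set

$$
\mathcal T=\{\tau\in\mathbb R:\varphi_\tau(a)\le_Kb\}
$$

is closed. We claim that it equals $\mathbb R$.

Suppose that $\varphi_{t+\tau}(u)\ll_K\varphi_t(u')$ for some $t>|\tau|$. The same relation then holds for all nearby $\tau$ and all later $t$, so $\tau$ is an interior point of $\mathcal T$. This applies to $\tau=0$. It also applies to every $\tau\in\mathcal T$ with $\varphi_\tau(a)\ne b$, because then $\varphi_{\tau+1}(a)\ll_K\varphi_1(b)$.

A boundary point $\tau$ of $\mathcal T$ must therefore satisfy $b=\varphi_\tau(a)\in\omega(u)$. As $a$ is not an equilibrium, some $\tau'$ near $0$ has $\varphi_{\tau'}(a)<_Kb$. Applying $\varphi_1$ contradicts (F1). So $\mathcal T$ has no boundary points, which proves the claim.

It follows that $\bar a\le_Kb$, so $\omega(u')$ contains a point $\ge_Ke$. By (9), every point of $\omega(u')$ is $\le_Ke$. Hence $e\in\omega(u')$, and (F2) gives $e\notin\mathcal C$. Since $a\le_Ke$, we must have $e=(x,\mathbf 0)$ with $x\gg\mathbf 0$.

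Because $u'\in W$, the set $\omega(u')$ contains a point $v$ at which virus 2 is present. Whether $v$ is interior or has the form $(\mathbf 0,y)$, we obtain $\varphi_1(v)\ll_Ke$. This contradicts (F1).

**Step 2: for $u\in U$, $\omega(u)\subseteq\mathcal C$.** The set $\omega(u)$ meets $\mathcal D^\circ$. Otherwise, since neither virus tends to zero, it would contain points $(\mathbf 0,y)\ll_K(x,\mathbf 0)$, contrary to (F1). By Step 1, $\omega(u)\cap\mathcal D^\circ=\omega(u)\cap\mathcal C$. This set is open and closed in the connected set $\omega(u)$, so it is all of $\omega(u)$.

**Step 3: the contradiction.** We first show that no two points $a,b\in\mathcal C$ satisfy $a<_Kb$. Otherwise $a\ll_Kb$ by Lemma 2. Let $v\gg\mathbf 0$ be a right eigenvector for $s(\tilde J(a))>0$. For small $\eta>0$, the state $a+\eta\Pi v$ is $\ll_Kb$, and the vector field there is $\gg_K\mathbf 0$. Its trajectory increases strictly to an equilibrium between $a$ and $b$. That equilibrium lies in $\mathcal C$, contrary to (F2).

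Now take $u\ll_Ku'$ in $U$, and let $w(t)=\Pi(\varphi_t(u')-\varphi_t(u))\gg\mathbf 0$. Every limit pair of the two trajectories consists of ordered points of $\mathcal C$, and these must coincide. Hence $w(t)\to\mathbf 0$.

On the compact set $\mathcal C$, the eigenvalue $s(\tilde J)>0$ and its normalized left eigenvector are continuous. There is therefore $t_*>0$ such that every column sum of $\exp(t_*\tilde J(a))$ is at least $3$ for all $a\in\mathcal C$.

For large $t$, both trajectories remain arbitrarily close to a single point of $\mathcal C$ throughout $[t,t+t_*]$. The linear equation for $w$ in the proof of Lemma 2 then gives

$$
\mathbf 1^\top w(t+t_*)\ge2\,\mathbf 1^\top w(t)>0
$$

for all large $t$. This contradicts $w(t)\to\mathbf 0$. Thus $W$ is null, and so is $\mathcal D\setminus\mathcal D^\circ$, which completes the proof. □
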